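# Can the Architecture of a Wide Convolutional Network Be Learnt?

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of a random, infinitely wide, deep convolutional network is hard to learn in high dimension, even for a student with the right architecture. We ask whether the architecture itself can be learnt. We shuffle the input patches of a hierarchical ReLU network with binary filters, input dimension $d$ and depth $\log_2 d$, and try to recover all its receptive fields from random labelled examples. We prove that this problem has a sharp threshold at $C\,d\log^{7/2}d$ examples, and we identify $C$. Above the threshold, a polynomial-time algorithm finds the whole hierarchy. Below it, every method fails. At this sample size, no method predicts the labels asymptotically better than a constant. The hardest layer to find lies at four fifths of the depth. As a consequence, the fraction of the depth that can be reconstructed exactly grows continuously to $4/5$ and then jumps to $1$.

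## 1 Introduction

A convolutional neural network (CNN) encodes a hypothesis about which input variables belong together at each scale. For CNNs with nonoverlapping patches, this hypothesis is a tree of receptive fields. Cagnetta, Favero and Wyart (2023) studied such networks at infinite width. As students, they adapt to the spatial scale of the target. As teachers, they generate functions whose optimal learning rate is as slow as that of a non-hierarchical target.

The learning rate therefore carries no trace of the teacher's tree. This raises a different question. **Can the tree be read from the examples, and how many examples does it take?** The inputs are independent and uniform, so any information must come from the labels. One might expect that finding the upper layers requires first learning the function computed by the lower ones. We show that this is not so.

### 1.1 Our contributions

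We consider the hierarchical CNN with $L$ hidden layers and all filters of size two, so that $d=2^L$, and let $L\to\infty$.

**A sharp threshold (Theorem 4.1).** Exact recovery of the tree becomes possible at $n_c=C\,dL^{7/2}$ examples. A polynomial-time algorithm attains the information-theoretic constant.

**The hardest layer (Corollary 4.2).** Layer $\xi L$ requires a number of examples proportional to $\xi^2\sqrt{1-\xi}$. Higher layers give weaker signals but offer fewer opportunities for error, and the two effects balance at $\xi=4/5$.

**Structure before prediction (Proposition 5.1).** With $O(n_c)$ examples, even a learner who is given the tree explains a vanishing fraction of the variance of the labels.

### 1.2 Related work

Cagnetta et al. (2023), Geifman et al. (2022) and Xiao (2022) describe how a given convolutional architecture shapes the spectrum of its kernel. We study the inverse problem. It requires estimates that are uniform in depth, which we prove directly. Guarantees for the Random Hierarchy Model use a student matched to a known tree (Ren et al., 2026).

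Locality can be learnt from correlations among inputs (Le Roux et al., 2007), and it can emerge during training (Neyshabur, 2020; Ingrosso and Goldt, 2022). Finite networks can be identified from their whole input–output map or from chosen queries (Fefferman, 1994; Rolnick and Kording, 2020). We know of no earlier sample bound for recovering the tree of an infinitely wide teacher. That properties of a target can be estimated before it can be predicted was shown, for linear models, by Kong and Valiant (2018).

Several of our tools are borrowed. The main score is a kernel dependence statistic in the style of Gretton et al. (2005). Bottom-up reconstruction is standard in phylogeny (Mossel, 2004), and Balakrishnan et al. (2011) study hierarchies observed through noisy similarities. Union bounds over alternating cycles come from the planted matching problem (Moharrami et al., 2019; Ding et al., 2021). There the edge weights are given and independent, whereas here they must be extracted from one random function without loss in the constant. We also use the probabilistic reading of compositional kernels (Daniely et al., 2017; Liang and Tran-Bach, 2020). The $l^{-2}$ approach of ReLU correlations to one is known from Hayou et al. (2019).

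## 2 Notation and setup

An input consists of $p=2^{L-1}$ two-dimensional patches of unit norm. We identify it with a vector of angles $x\in\mathbb T^p$.

**Definition 2.1 (Architecture).** An architecture $T$ is a complete binary tree with leaves $1,\dots,p$. We identify each node with the set of leaves below it, called its *meta-patch*. Layer $l\in\{1,\dots,L\}$ is the partition $V_l$ into nodes of $2^{l-1}$ leaves. For distinct $a,b\in V_l$, let $j(a,b)$ be the number of layers up to their lowest common ancestor. They are *siblings* if $j=1$ and *cousins* if $j=2$.

Let $\kappa(t)=\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big)/\pi$. For $\theta\in\mathbb T^p$, a leaf $i$, and a node $v$ with children $a,b$, put

$$t_i=\cos\theta_i,\qquad K_i=\kappa(t_i),\qquad \bar K_v=\tfrac12(K_a+K_b),\qquad K_v=\kappa(\bar K_v).$$

The value $K(\theta)$ at the root is the random feature kernel of Cagnetta et al. (2023, Appendix B), with filter sizes $(2,\dots,2)$. The infinitely wide network with Gaussian weights computes a centred Gaussian process $f$ with covariance $K(x-x')$.

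**Definition 2.2 (Recovery problem).** Draw $T$ uniformly, that is, shuffle the patches. Draw $f$ once. The learner sees $n$ independent uniform inputs $x_\mu$ with labels $y_\mu=f(x_\mu)$, and must output the layers of $T$.

For $\theta$ uniform and $v\in V_l$, define

$$q_l=\mathbb E K_v,\qquad u_l=1-q_l,\qquad \phi_v=K_v-q_l,\qquad w_l=\mathbb E\phi_v^2.$$

The numbers $q_l,u_l,w_l$ depend only on $l$. We write $\phi=K-q_L$, $\bar y$ for the mean label, and $l_1=\lceil L^{1/4}\rceil$.

## 3 Interactions between meta-patches

The kernel couples two meta-patches more strongly when they merge sooner.

**Proposition 3.1 (Interactions).** *We have $u_l\sim 9\pi^2/(2l^2)$, and the limit*

$$W=\lim_{l\to\infty}2^l\,l^6\,w_l$$

*exists in $(0,\infty)$. Uniformly over $l\ge l_1$ and distinct $a,b\in V_l$,*

$$\mathbb E[K\phi_a\phi_b]=\big(1+O(2^{-l/4})\big)\,\gamma_{l,j(a,b)}\,w_l^2. \tag{1}$$

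*The numbers $\gamma_{l,j}$ decrease with $j$. For a scale $\gamma_l\sim 2^{l-L}l^4/(3\pi^2L^3)$, they satisfy $\gamma_{l,j}\le C2^{-j}\gamma_l$ and, when $l\le L-2$,*

$$\gamma_{l,1}-\gamma_{l,2}=\gamma_l/2,\qquad \gamma_{l,2}-\gamma_{l,3}\sim\gamma_l/4. \tag{2}$$

The proof is in Appendix A. Once the layers up to $l$ are known, so are the functions $\phi_a$ for $a\in V_l$. The left side of (1) can then be estimated from the data.

**Definition 3.2 (Bottom-up reconstruction).** Start from $V_1$ and obtain $V_{l+1}$ by merging the nodes of $V_l$ in pairs.

* For $l\ge l_1$, use a maximum-weight perfect matching for the scores
$$Z_{ab}=\sum_{\mu<\nu}(y_\mu-\bar y)(y_\nu-\bar y)\,(\phi_a\phi_b)(x_\mu-x_\nu).$$
* For $l<l_1$, merge each node with its best partner under the scores of Appendix D. These count large empirical Fourier coefficients at high frequencies.

The second rule guards against small meta-patches whose low-frequency interactions happen to be weak in the realised $f$. The same examples are used at all layers. The running time is polynomial in $d$ and $n$. In particular, it suffices to know the $q_l$ to accuracy $d^{-10}$, which Monte Carlo sampling provides.

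## 4 The recovery threshold

Define

$$n_0=\frac{54\pi^4\sqrt{\ln 2}}{W}\;d\,L^{7/2},\qquad F(\xi)=\xi^2\sqrt{1-\xi}.$$

**Theorem 4.1 (Threshold for each layer).** *Let $L\to\infty$ and $n/n_0\to\alpha\in(0,\infty)$.*

*i) If $\xi\in(0,1]$ and $\alpha>\max_{[0,\xi]}F$, then bottom-up reconstruction returns all the layers $V_l$ with $l\le\xi L$, with probability tending to one.*

*ii) If $\xi\in(0,1)$ and $\alpha<F(\xi)$, then every estimator of $V_{\lfloor\xi L\rfloor}$ succeeds with probability tending to zero, even if it is given all the other layers.*

Part i) is proved in Appendices C and D, and part ii) in Appendix E. The function $F$ has its unique maximum at $4/5$, which gives the following.

**Corollary 4.2 (A discontinuous transition).** *Exact recovery of $T$ has a sharp threshold at*

$$n_c=\frac{16}{25\sqrt5}\,n_0.$$

*For $\alpha<16/(25\sqrt5)$, the supremum of the $\xi$ for which the first $\xi L$ layers can be recovered is the smaller root of $F(\xi)=\alpha$. This root increases to $4/5$ as the threshold is approached.*

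To see where the exponents come from, consider the signal-to-noise ratio of the scores,

$$\rho_l=\frac{n\gamma_lw_l}{\sqrt2\,u_L}\sim\frac{\sqrt2\,W}{27\pi^4}\,\frac{n}{d\,L\,l^2},\qquad\text{so that}\qquad \rho_l^2\sim 8\ln2\;\alpha^2\,\frac{L^5}{l^4}. \tag{3}$$

The factors $2^l$ cancel. A larger meta-patch has more influence on the output, but this influence is spread over more modes. Hence all layers become visible at $n\approx d$, up to powers of the depth.

The most likely error exchanges two cousins. It has probability roughly $e^{-\rho_l^2/8}$ and can occur in about $2^{L-l}$ places. Equating $\rho_l^2/8$ with $(L-l)\ln 2$ gives $\alpha=F(l/L)$.

## 5 Examples and comparison with prediction

With $0.5\,n_c$ examples, about the first $44\%$ of the layers can be recovered exactly. With $0.9\,n_c$ the figure is about $67\%$, and with $1.01\,n_c$ all layers can be recovered. In none of these cases can the labels be predicted.

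**Proposition 5.1 (No prediction at the threshold).** *If $n=O(n_0)$, every predictor $\hat f$ built from the examples and from $T$ satisfies, at a fresh input $x$,*

$$\mathbb E\big(\hat f(x)-f(x)\big)^2\ge(1-o(1))\,u_L.$$

*The constant predictor $\bar y$ has error $(1+1/n)\,u_L$.*

The proof is in Appendix B. Prediction requires estimating individual Fourier coefficients of $f$. Reconstruction only requires aggregate information about large groups of them.

## 6 Conclusions and outlook

The hierarchy of a random wide CNN can be learnt exactly and efficiently from nearly linearly many examples, while the function itself remains unpredictable.

Our results are asymptotic in the depth, and we do not claim that they are accurate at practical depths. They concern binary filters and exact recovery. The constant $W$ is given as a limit, not in closed form. It remains open how many examples partial recovery needs, and whether gradient descent finds the tree at a comparable sample size.

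# Supplementary material

Throughout, $n\asymp n_0$. The positive constants $c,C$ do not depend on $L$. We write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, and $\|\cdot\|$ for the operator norm.

We write $X\prec A$ if for every $D\ge1$ there is $C$ such that $\|X\|_r\le L^CA$ for $r=L^D$ and all large $L$, uniformly in any indices. This relation is preserved by products, conditional expectations and maxima over $e^{O(L)}$ indices. It implies $|X|\le L^CA$ with probability at least $1-e^{-L^2}$. For $l\ge l_1$, any factor $2^{-cl}$ beats every power of $L$.

## A Kernel estimates uniform in depth

We have $\kappa(t)=\sum_N b_Nt^N$ with $b_N\ge0$, $b_0,b_1>0$, and $b_N\asymp N^{-5/2}$ for even $N\ge2$. Also $\kappa(-1)=0$ and

$$\kappa'(t)=1-\frac{\arccos t}{\pi},\qquad \kappa''(t)=\frac1{\pi\sqrt{1-t^2}},\qquad \kappa(1-u)=1-u+c_0u^{3/2}+O(u^{5/2}),$$

with $c_0=2\sqrt2/(3\pi)$. Each $K_v$ thus has nonnegative Fourier coefficients summing to one. We write $\Lambda_k=\hat K(k)$.

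Let $\partial_a$ denote the derivative with respect to the value $K_a$. To *freeze* a node is to replace its value by a fixed number in $[0,1]$. A leaf is *free* if it lies in no frozen node.

Changing $K_a$ by $\delta$, for $a\in V_l$, changes $\bar K_v$ and $K_v$ by at most $2^{l-h}\delta$ at an ancestor $v\in V_h$. In particular, one angle changes them by at most $2^{1-h}$. This bounds the nonconstant Fourier coefficients and, by McDiarmid's inequality, the moments:

$$0\le\hat\phi_v\le2^{1-h},\qquad \|\phi_v\|_r+\|\bar K_v-q_{h-1}\|_r\le C\sqrt r\,2^{-h/2}. \tag{S1}$$

Convexity gives $1-\kappa(t)\ge(1-t)/2$. Iterating this, for $v\in V_h$ with $h\ge2$,

$$\kappa''(\bar K_v)\le(1-\bar K_v)^{-1/2},\qquad 1-\bar K_v\ge4^{-h}\sum_{i\in v\text{ free}}(1-t_i). \tag{S2}$$

Define $\Gamma_l=\prod_{h<l}\kappa'(q_h)/2$ and

$$\gamma_l=\frac{\kappa''(q_l)\Gamma_L}{2\Gamma_{l+1}},\qquad \gamma_{l,j}=\sum_{h=l+j}^L\frac{\Gamma_L}{\Gamma_h}\,\kappa''(q_{h-1})\Big(\frac{\Gamma_{h-1}}{2\Gamma_l}\Big)^2. \tag{S3}$$

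**Lemma A.1.** *We have $u_l\sim9\pi^2/(2l^2)$ and $\kappa''(q_l)\sim l/(3\pi^2)$. The sequence $2^ll^3\Gamma_l$ has a finite positive limit.*

*Proof.* A positive sequence $r_l\to0$ with $r_{l+1}=r_l-c_0r_l^{3/2}+O(r_l^{5/2})$ satisfies $r_{l+1}^{-1/2}=r_l^{-1/2}+c_0/2+O(r_l^{1/2})$. Hence $r_l^{-1/2}=c_0l/2+O(\ln l)$. This applies to $r_l=1-\kappa^{\circ l}(-1)$.

By monotonicity and convexity, $K_v$ lies between $\kappa^{\circ l}(-1)$ and the average of $\kappa^{\circ l}(t_i)$ over $i\in v$. Bounding $\kappa^{\circ l}$ by its chord gives $r_l/2\le u_l\le r_l$.

By (S1), $|q_{l+1}-\kappa(q_l)|\le C2^{-l/2}$, so $u_l$ obeys the same recursion. Therefore $\arccos q_l=3\pi/l+O(l^{-2}\ln l)$ and $\kappa'(q_l)=1-3/l+O(l^{-2}\ln l)$. The claims follow. ∎

In (S3), the $h$-th term is thus of order $\gamma_l2^{l-h}(l/h)^2$. The term $h=l+1$ equals $\gamma_l/2$, and the term $h=l+2$ is asymptotic to $\gamma_l/4$. This proves the assertions about $\gamma_l$ and $\gamma_{l,j}$ in Proposition 3.1.

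**Lemma A.2.** *Fix $N$ and $r$, and freeze at most $N$ nodes in layers at most $N$. Let $a\neq b$ in $V_l$ have no frozen strict ancestor. Uniformly in $L$ and in the frozen values:*

*i) for each ancestor $v\in V_H$ of $a$, the variable $(\Gamma_l/\Gamma_H)\,\partial_aK_v$ and its reciprocal have bounded $r$-th moments;*

*ii) $\|\partial_a\partial_bK-\gamma_{l,j(a,b)}\|_2=o(\gamma_l)$ as $l\to\infty$.*

*Proof.* Let $v_h\in V_h$ be the ancestors of $a$. The chain rule gives

$$\partial_aK_v=\prod_{h=l+1}^H\tfrac12\kappa'(\bar K_{v_h}),\qquad \partial_a\partial_bK=\sum_{h\ge l+j(a,b)}\partial_{v_h}K\;\kappa''(\bar K_{v_h})\;\partial_a\bar K_{v_h}\,\partial_b\bar K_{v_h}. \tag{S4}$$

On $[0,1]$ we have $\kappa'\ge1/2$ and

$$|\kappa'(z)-\kappa'(q_h)|\le Cu_h^{-1/2}|z-q_h|\le Ch\,|z-q_h|. \tag{S5}$$

The moment bound in (S1) survives freezing, with a constant depending on $N$. So the logarithm of the variable in i) is sub-Gaussian at scale $\sum_{h>l}Ch2^{-h/2}\le Cl2^{-l/2}$. This proves i), and shows that the variable tends to $1$ in every moment as $l\to\infty$.

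Next, $\|\kappa''(\bar K_{v_h})/\kappa''(q_{h-1})-1\|_8\to0$ as $h\to\infty$. Indeed, the ratio tends to $1$ uniformly on the event $|\bar K_{v_h}-q_{h-1}|\le2^{-h/3}$. The complement has probability at most $2\exp(-c2^{h/3})$, and (S2) with ten free leaves gives $\|\kappa''(\bar K_{v_h})\|_9\le C2^h$. Applying Hölder's inequality to each term of (S4) proves ii). ∎

**Lemma A.3.** *Let $l\ge l_1$, and regard $K$ as a function of $(K_a)_{a\in V_l}$. On any cube $\max_a|K_a-q_l|\le C2^{-l/3}$,*

$$\partial_aK=(1+O(2^{-l/4}))\,\Gamma_L/\Gamma_l,\qquad \partial_a\partial_bK=(1+O(2^{-l/4}))\,\gamma_{l,j(a,b)}.$$

*Proof.* Since $\kappa$ is $1$-Lipschitz and $|q_{h+1}-\kappa(q_h)|\le C2^{-h/2}$, all higher nodes lie within $O(2^{-l/3})$ of their means. Each product in (S4) then has relative error $O(L^22^{-l/3})$. ∎

By (S1), the random values leave such a cube with probability at most $2^{L+1}\exp(-c2^{l/3})$. The indicator of this event is $\prec e^{-DL}$ for every $D$. We only apply the lemma to differences of $K$, which are bounded, so we omit this event below.

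**End of the proof of Proposition 3.1.** Expand $K_v$ to first order around $q_l$. By (S1) and (S5),

$$\big|\sqrt{w_{l+1}}-\kappa'(q_l)\sqrt{w_l/2}\,\big|\le Cl2^{-l}.$$

So $\sqrt{w_l}/(2^{l/2}\Gamma_l)$ has summable increments and converges. For $i\in v\in V_l$, integration by parts and Lemma A.2 i) give

$$\hat K_v(e_i)=\mathbb E[\sin^2\theta_i\,\kappa'(t_i)\,\partial_iK_v]\ge c\,\Gamma_l.$$

Bessel's inequality yields $w_l\ge c2^l\Gamma_l^2$, so the limit is positive. Together with Lemma A.1, this gives $W$.

For (1), replace $K$ by its mixed difference between $(K_a,K_b)$ and $(q_l,q_l)$. This leaves the expectation unchanged, because $\phi_a$ and $\phi_b$ are centred and the nodes of $V_l$ are independent. By Lemma A.3, the mixed difference equals $(1+O(2^{-l/4}))\,\gamma_{l,j}\,\phi_a\phi_b$. ∎

## B Gram matrices

For a bounded even function $h$, let $[h]$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $h(x_\mu-x_\nu)$.

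**Lemma B.1.** *i) Let $U$ be a function of $m\le4$ inputs, with $\mathbb E[U|x_J]-\mathbb EU\prec A_J$ for each nonempty $J\subseteq\{1,\dots,m\}$. Summing over tuples of distinct examples,*

$$\sum(U-\mathbb EU)\prec\sum_Jn^{m-|J|/2}A_J.$$

*If $U$ is translation invariant, the terms with $|J|=1$ can be dropped.*

*ii) If $h\prec A$, then $\|[h]\|\prec n\max|\hat h|+\sqrt n\,\|h\|_2+A$.*

*Proof.* i) Use the Hoeffding decomposition. The component indexed by $J$ is $\prec A_J$ and is centred in each argument. Order its indices and apply Burkholder's inequality for martingale differences, $\|\sum D_\nu\|_r\le Cr(\sum\|D_\nu\|_r^2)^{1/2}$, once for each index.

ii) Rudelson's lemma (Rudelson, 1999; moment form in Rudelson and Vershynin, 2007) states that, for fixed vectors $z_\mu\in\mathbb R^n$ and independent random signs $\epsilon_\mu$,

$$\Big\|\,\big\|\textstyle\sum\epsilon_\mu z_\mu\otimes z_\mu\big\|\,\Big\|_r\le C\sqrt{r+\ln n}\;\max|z_\mu|\;\big\|\textstyle\sum z_\mu\otimes z_\mu\big\|^{1/2}.$$

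It applies to any $n$ vectors of a Hilbert space, by restriction to their span. For at most $n$ bounded i.i.d. vectors, symmetrisation then gives

$$\Big\|\,\big\|\textstyle\sum z_\mu\otimes z_\mu\big\|\,\Big\|_r\le2n\|\mathbb E\,z\otimes z\|+C(r+\ln n)\,\big\|\max|z_\mu|^2\big\|_r. \tag{S6}$$

The matrix $[h]$ is four times the average of its $I\times I^c$ blocks over all subsets $I$, so it suffices to bound one block. Given the inputs in $I^c$, its rows $z_\mu$ are i.i.d.

The scalar case of (S6) gives $|z_\mu|^2\prec n\|h\|_2^2+A^2$. The conditional mean of $z\otimes z$ is the Gram matrix of the functions $h(\cdot-x_\nu)$, $\nu\in I^c$. By (S6) applied to these functions, its norm is $\prec n\max|\hat h|^2+\|h\|_2^2$. A last application of (S6), to the rows, proves ii). ∎

Given the inputs, the labels have covariance $G=q_L\mathbf 1\mathbf 1^\top+\tilde G$, where $\tilde G=u_LI+[\phi]$.

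**Lemma B.2.** *We have $\|\tilde G\|\prec1$. With probability tending to one, $G\succeq(1-o(1))\,u_LI$.*

*Proof.* The first claim follows from (S1) and Lemma B.1. For the second, take $l=l_1$ and write

$$\phi=\phi_{\rm lo}+\phi_{\rm hi},\qquad \phi_{\rm lo}=\sum_{a\in V_l}\mathbb E[\phi\,|\,\theta_a].$$

The first part keeps the modes supported in one node of $V_l$, and the second keeps the rest. Both are positive semidefinite, and both are $\prec2^{-L/2}$ by bounded differences.

Setting $K_a=1$ moves one node of layer $2l$ by at most $2^{-l}(1-K_a)$. Lemma A.3 at that layer gives

$$\phi_{\rm lo}(0)\le C\,2^{L-l}\,2^{-l}u_l\,\Gamma_L/\Gamma_{2l}\le Cl/L^3=o(u_L).$$

A mode of $\phi_{\rm hi}$ involves two leaves in different nodes of $V_l$. Its coefficient is unchanged if $K$ is replaced by its mixed difference under setting these two angles to zero. By Lemma A.3,

$$\|\phi_{\rm hi}\|_2^2\le\max\hat\phi_{\rm hi}\le C\gamma_l4^{-l}\prec2^{-L-l}.$$

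Lemma B.1 gives $\|[\phi_{\rm hi}]\|\prec2^{-l/2}$. The claim follows from $G\succeq\phi_{\rm hi}(0)I+[\phi_{\rm hi}]$. ∎

**Proof of Proposition 5.1.** Adding examples if necessary, assume $n\asymp n_0$. Apply Lemma B.2 to the $n+1$ inputs that include the test point. The conditional variance of one Gaussian coordinate given the others is at least the smallest eigenvalue of the covariance. The formula for $\bar y$ follows from $\mathbb E\phi=0$. ∎

## C Recovering the upper layers

We analyse the scores computed from the true $V_l$. By induction, the algorithm computes these same scores until its first error.

Let $l\ge l_1$, $A=2^{-l}$ and $\sigma=nu_Lw_l/\sqrt2$. Let $h$ be a signed sum of $m\le30$ functions $\phi_a\phi_b$ over distinct pairs in $V_l$, and let $Z$ be the corresponding sum of scores. The summands of $h$ are orthogonal, so $\|h\|_2^2=mw_l^2$. By (S1) and (1),

$$h\prec A,\quad \max|\hat h|\prec A^2,\quad \phi\prec n^{-1/2},\quad \max\hat\phi\prec n^{-1},\quad \sum_k|\hat h|\,\hat\phi\prec A/n. \tag{S7}$$

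**Lemma C.1.** *We have $\|[h]\|\prec\sigma\sqrt A$, and*

$$\tfrac12\operatorname{tr}([h]\tilde G)-\tbinom n2\mathbb E[Kh]\prec\sigma\sqrt A,\qquad \tfrac12\operatorname{tr}\big(([h]\tilde G)^2\big)-m\sigma^2\prec\sigma^2\sqrt A.$$

*Proof.* Note that $nA\prec\sigma$ and $n^{-1/2}\le\sqrt A$. The first two claims follow from Lemma B.1 and (S7). For the third, expand the trace as

$$u_L^2\operatorname{tr}([h]^2)+2u_L\operatorname{tr}([h]^2[\phi])+\operatorname{tr}\big(([h][\phi])^2\big),$$

and apply Lemma B.1 i) to each part.

The first trace is $n(n-1)mw_l^2$, up to an error $\prec nA^2$.

The second is a sum over triangles. Its mean is at most $n^3\sum\hat h^2\hat\phi\prec n^2A^3$, and its fluctuation is $\prec n^{3/2}A^2$.

The third is the sum of $h_{12}\phi_{23}h_{34}\phi_{41}$, where subscripts denote examples. Distinct indices contribute a mean of at most $n^4\sum\hat h^2\hat\phi^2\prec n^2A^3$. Sets with $|J|\ge3$ contribute $\prec n^{5/2}\cdot A^2/n$. For $|J|=2$, the conditional expectations are

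$$h\cdot(\phi*h*\phi),\qquad \phi\cdot(h*\phi*h),\qquad (h*\phi)^2.$$

Bound each convolution by the sum of its absolute Fourier coefficients. By (S7), all three are $\prec A^2n^{-3/2}$, so they contribute $\prec n^{3/2}A^2$.

Finally, $\sum_{\nu\ne\mu}h_{\mu\nu}\phi_{\mu\nu}\prec A$ for each $\mu$, and $\sum_{\mu\ne\nu}h_{\mu\nu}^2\phi_{\mu\nu}^2\prec nA^2$. So terms with coinciding indices contribute $\prec nA^2$. ∎

Write $y=\sqrt{q_L}\,g\mathbf 1+\tilde y$, with $g$ standard Gaussian and $\tilde y\sim\mathcal N(0,\tilde G)$. Centring removes the first term. By Gaussianity and $\|\tilde G\|\prec1$, the average entry of $\tilde y$ is $\prec n^{-1/2}$, and $\mathbf 1^\top[h]\tilde y\prec\sqrt n\,\sigma\sqrt A$. Hence $Z$ differs from $\frac12\tilde y^\top[h]\tilde y$ by $\prec\sigma\sqrt A$.

For a standard Gaussian vector $g$ and a symmetric matrix $Q$, diagonalisation and Chernoff's bound give

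$$\mathbb P\big(\tfrac12(g^\top Qg-\operatorname{tr}Q)\ge z\big)\le\exp\Big(-\frac{z^2}{\|Q\|_F^2+2\|Q\|z}\Big).$$

Take $Q=\tilde G^{1/2}[h]\tilde G^{1/2}$. By Lemma C.1, uniformly for $1\le z\le L^3$,

$$\mathbb P\Big(Z-\tbinom n2\mathbb E[Kh]\ge z\sigma\Big)\le e^{-(1-o(1))z^2/(2m)}+Ce^{-L^2}. \tag{S8}$$

**Proof of Theorem 4.1 i) for $l\ge l_1$.** The step $l=L-1$ is trivial, so let $l\le L-2$. Put $M=2^{L-l+\delta L}\ge|V_l|$. By (3) and the hypothesis on $\alpha$, we can fix $\delta>0$ such that $\rho_l^2\ge8(1+2\delta)\ln M$ for all $l_1\le l\le\xi L$.

Suppose a wrong matching has maximal weight. Then some cycle that alternates between sibling edges and false edges has nonnegative *gain*, meaning false scores minus sibling scores. If it has at least $16$ false edges, cut it into paths with $r\in[8,15]$ edges of each kind. One of these paths has nonnegative gain. It therefore suffices to exclude cycles with $2\le r\le15$ and paths with $8\le r\le15$.

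Suppose that $s$ of the $r$ false edges do not join cousins. By (1) and (2), the centring term of the gain in (S8) is at most $-(1-o(1))(2r+s)\rho_l\sigma/4$. With $m=2r$, the gain is nonnegative with probability at most $M^{-(1+\delta)E}+Ce^{-L^2}$, where

$$E=\frac{(2r+s)^2}{8r}=s+\frac{(2r-s)^2}{8r}\ge s+\frac r8.$$

Each node has one sibling and two cousins. This gives the following counts.

* There are $O(M^{s+1})$ paths, and for them $E\ge s+1$.
* There are $O(M^s)$ cycles with $s\ge1$, since the closing edge can be taken among the $s$. For them $E\ge s$.
* There are $O(M)$ cycles with $s=0$, and for them $E=r/2\ge1$.

The failure probability at layer $l$ is thus $O(M^{-\delta})\le e^{-cL}$. Summing over $l$ completes the argument. ∎

## D Recovering the lower layers

### D.1 A counting statistic

For nonzero $k\in\mathbb N^p$, let $\chi_k(x)=\sqrt2\cos(k\cdot x)$ and $\hat y_k=\frac1n\sum_\mu(y_\mu-\bar y)\chi_k(x_\mu)$. For a set $B$ of such modes, let $S(B,\tau)$ be the fraction of $k\in B$ with $\hat y_k^2>\tau$.

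Let $\psi(z)=\mathbb P(zg^2>1)$ for a standard Gaussian $g$. This function is Lipschitz, has positive derivative on $(0,\infty)$, and satisfies $\psi(z)\le z$. Define

$$\bar S(B,\tau)=\frac1{|B|}\sum_{k\in B}\psi\Big(\frac{\Lambda_k+u_L/n}{\tau}\Big).$$

**Lemma D.1.** *If $|B|\le n^{1/4}$, then $\mathbb P(|S-\bar S|>z)\le2e^{-|B|z^2}+e^{-L^2}$.*

*Proof.* Given the inputs, the $\hat y_k$ are centred Gaussians with covariances $n^{-2}\chi_k^\top P\tilde GP\chi_{k'}$. Here $P$ is the centring projection and $\chi_k$ is evaluated on the examples. Since $|P\chi_k-\chi_k|\prec1$, removing $P$ causes an error $\prec n^{-3/2}$.

The $\chi_k$ are orthonormal eigenfunctions with eigenvalues $\Lambda_k\prec1/n$. Lemma B.1 i) therefore shows that the covariances equal $(\Lambda_k+u_L/n)\delta_{kk'}$, up to $\prec n^{-3/2}$.

After normalisation, the covariance matrix is within $\prec n^{-1/4}$ of the identity in Frobenius norm. So, outside an event of probability $e^{-L^2}$, the density with respect to the independent model has second moment at most $2$. Hoeffding's inequality in that model and Cauchy–Schwarz give the claim. ∎

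### D.2 High frequencies

For a set $a$ of leaves and a large integer $R$, let $B_R(a)$ be the set of $k$ with $R\le k_i\le2R$ on $a$ and $k_i=0$ elsewhere.

**Lemma D.2.** *Let $v$ be a node with a fixed number $m\ge2$ of leaves, and let $k$ be supported in $v$. Then $\Lambda_k\ge c\,\Gamma_L\hat K_v(k)$. Moreover:*

*i) $\hat K_v(k)\ge cR^{-3-m}$ if $\max|k_i|\le3R$;*

*ii) if $m=4$ and $v$ has children $a,b$, then $\hat K_v(k)\ge cR^{-18}$ on $B_{R^3}(a)+B_R(b)$;*

*iii) if $m=4$ and $r\ge1$, then $\sum_{k\in B_R(v)}\widehat{K_v^r}(k)\le Cr^{3/2}R^{-3}$.*

*Proof.* The function $\mathbb E[K|K_v=z]$ is a power series with nonnegative coefficients. Its linear coefficient is at least $c\Gamma_L$, by Lemma A.2 i) with $v$ frozen at $0$. This gives the first claim.

i) The function $\bar K_v$ is the characteristic function of a symmetric step in $\mathbb Z^m$. The step has finite variance, since $1-\bar K_v\le|\theta|^2$, and it has atoms at $0$ and at each unit vector. By the local central limit theorem (Spitzer, 1976, §7), a sum of $N\asymp R^2$ steps takes each value of size $O(R)$ with probability at least $cR^{-m}$. Now use $K_v=\sum b_N\bar K_v^N$, where the weights with $R^2\le N\le2R^2$ add up to at least $cR^{-3}$.

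ii) Take $N$ in the same range and single out one step. With probability at least $cR^{-2}$, the sum of the other steps agrees with $k$ on $b$ and lies in $[-R,R]^2$ on $a$. Requiring these steps to have length at most $R^3/2$ removes probability $O(NR^{-6})=O(R^{-4})$, by Chebyshev's inequality.

By i) applied to $a$, the remaining step completes the sum to $k$ with probability at least $cR^{-15}$. It is then the only step longer than $R^3/2$, so its $N$ possible positions give disjoint events. Hence $\widehat{\bar K_v^N}(k)\ge cR^{-15}$. Summing with the weights $b_N$ proves ii).

iii) We have $\zeta(s):=K_v(s,0,0,0)=1-s^2/8+O(|s|^3)$. Thus

$$\sum_k\widehat{K_v^r}(k)\,(2-2\cos k_1s)^2=6-8\zeta(s)^r+2\zeta(2s)^r\le Cr^{3/2}|s|^3.$$

For $rs^2\le1$, this holds because $\zeta(s)^r=1-rs^2/8+O(r|s|^3+r^2s^4)$. Otherwise it is trivial. Average over $s\in[0,1/R]$. The average of $(2-2\cos k_1s)^2$ is bounded below when $k_1\ge R$. ∎

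**Lemma D.3.** *Let $i,i'$ be distinct leaves. Let $\omega$ be a product probability measure on the other angles, with nonnegative Fourier coefficients and a bounded number of non-uniform factors. Suppose that two of these angles lie below the lowest common ancestor of $i,i'$ and have densities at most $D$, where $D\ge1$. Then*

$$\sum_kk_i^2k_{i'}^2\,\hat\omega(k)\,\Lambda_k\le CD\,\Gamma_L,$$

*where $\hat\omega$ is evaluated on the remaining coordinates of $k$.*

*Proof.* Expand $K$ in powers of $t_i$ and $t_{i'}$. The coefficients are nonnegative functions with nonnegative Fourier coefficients, and $\sum_kk^2\,\widehat{\cos^r}(k)=r$. So the left side equals $\int\partial_i\partial_{i'}K\,d\omega$ at $t_i=t_{i'}=1$.

In (S4), bound the first derivatives by Lemma A.2 i), freezing $i$, $i'$ and the non-uniform leaves. By (S2) and the two density bounds, $\|\kappa''(\bar K_{v_h})\|_{3/2}\le C2^hD$. Hölder's inequality bounds the $h$-th term by $C\Gamma_L\Gamma_h2^hD\le CD\Gamma_Lh^{-3}$, which is summable. ∎

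### D.3 Proof of Theorem 4.1 i) for $l<l_1$

Recall that $\Gamma_L\asymp2^{-L}L^{-3}$ and $u_L/n\asymp\Gamma_LL^{-5/2}$. We compute $e^{O(L)}$ statistics in total, all with $|B|\le n^{1/4}$. By Lemma D.1, it suffices that the values of $\bar S$ separate siblings from non-siblings by a gap $z$ with $|B|z^2\gg L$. An absolute constant $l_0\ge5$ is fixed in the third case below, independently of the first two.

**Case $l=1$.** Take $R=\lceil L^{0.13}\rceil$ and $\tau=2^{-L}L^{-3}R^{-18}$, so that $u_L/n=o(\tau)$. The score of a pair $a$ of leaves is the maximum of $S(B,\tau)$ over pairs $b$ disjoint from $a$, with $B=B_{R^3}(a)+B_R(b)$. Here $|B|\asymp R^8\ge L^{1.04}$.

If $a\in V_2$, take $b$ to be its sibling. Then $\bar S\ge c$ by Lemma D.2 ii).

If $a\notin V_2$, take any $b$. Apply Lemma D.3 to the two leaves of $a$, with Fejér kernels of order $4R$ on $b$ and uniform factors elsewhere. Then $\hat\omega\ge1/4$ on $B$, so $\sum_B\Lambda_k\le C\Gamma_LR^{-11}\le C|B|\tau/R$. Hence $\bar S=o(1)$.

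**Case $2\le l<l_0$.** Put $m=2^l$, $R=\lceil L^{1.1/m}\rceil$ and $\tau=2^{-L}L^{-3}R^{-3-m}$. Since $m\ge4$, again $u_L/n=o(\tau)$. The score of $a,b\in V_l$ is $S(B,\tau)$ with $B=B_R(a\cup b)$, so that $|B|\asymp L^{1.1}$.

For siblings, $\bar S\ge c$ by Lemma D.2 i). For non-siblings, apply Lemma D.3 with $i\in a$, $i'\in b$, point masses at $0$ on the rest of $a\cup b$, and uniform factors elsewhere. This gives $\sum_B\Lambda_k\le C\Gamma_LR^{-4}\le C|B|\tau/R$, so $\bar S=o(1)$.

**Case $l_0\le l<l_1$.** Put

$$R=\lceil L^{0.275}\rceil,\qquad \lambda=2^{-L-l}L^{-3}l^{-2}\asymp\gamma_l\Gamma_l^2,\qquad \Lambda_*=\lambda R^{-7},\qquad \tau=\Lambda_*+L^{-2}/n.$$

The score of $b$ as a partner of $a$ is $S(B,\tau)$, where

$$B=\{k+e_i:\ k\in B_R(v),\ v\in V_3,\ v\subset a,\ i\in b\},\qquad |B|\asymp4^lL^{1.1}.$$

Fix such $v$ and $i$. By symmetry, $g_j(z)=\mathbb E[K\cos\theta_i\,|\,K_v=z]$ depends on these choices only through $j=j(a,b)$. It is a power series $\sum_r g_{j,r}z^r$ with $g_{j,r}\ge0$, and

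$$\Lambda_{k+e_i}=\Lambda^{(j)}_k:=\sum_{r\ge1}g_{j,r}\,\widehat{K_v^r}(k). \tag{S9}$$

Integration by parts in $\theta_i$, with $v$ frozen at $z$, gives

$$g_j'(z)=\mathbb E\big[\sin^2\theta_i\,\kappa'(t_i)\,\partial_iK_b\,\partial_vK_a\,\partial_a\partial_bK\big].$$

By Lemma A.2, this equals $\gamma_{l,j}\Psi(z)+o(\lambda)$, where $\Psi(z)\asymp\Gamma_l^2$ does not depend on $j$. In the rest of this case, $o(\cdot)$ refers to $l\to\infty$, uniformly in the other parameters. Put $\beta_j=\gamma_{l,j}/\gamma_{l,1}$, which is at most $1-c$ for $j\ge2$. We obtain

$$g_{1,1}\ge c\lambda,\qquad g_j'(1)\le C\lambda,\qquad \sup_{[0,1]}|g_j'-\beta_jg_1'|=o(\lambda). \tag{S10}$$

We also have $g_j''(1)\le C\lambda$. To see this, let $v'$ be the sibling of $v$ and $v^+$ their parent. Let $H(s)$ be $\partial K/\partial t_i$ as a function of $s=\bar K_{v^+}$. It is a power series with nonnegative coefficients, so $H''(s)\le H'(1)/(1-s)$. At $s=(1+K_{v'})/2$, independence gives

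$$g_j''(1)\le\mathbb E[\sin^2\theta_i\,H'(1)]\;\mathbb E\big[(1-K_{v'})^{-1}\big].$$

The first factor is at most $C\lambda$, by the preceding estimate with $v^+$ frozen at $1$. The second is finite by (S2), since $|\theta|^{-2}$ is integrable in four dimensions.

Hence $\sum_rr^2g_{j,r}\le C\lambda$. The sequences $\big((g_{j,r}-\beta_jg_{1,r})/\lambda\big)_{r\ge1}$ are therefore relatively compact in $\ell^1$ with weights $r^{3/2}$. By (S10), every limit point as $l\to\infty$ is zero. Thus

$$\sum_{r\ge1}r^{3/2}|g_{j,r}-\beta_jg_{1,r}|=o(\lambda).$$

Combine these bounds with (S9) and Lemma D.2 i) and iii). With averages taken over $k\in B_R(v)$,

$$\Lambda_k^{(1)}\ge c\Lambda_*,\qquad \operatorname{avg}\Lambda_k^{(1)}\le C\Lambda_*,\qquad \operatorname{avg}\big|\Lambda_k^{(j)}-\beta_j\Lambda_k^{(1)}\big|=o(\Lambda_*).$$

For at least half of the $k$, the number $(\Lambda_k^{(1)}+u_L/n)/\tau$ lies in a fixed compact subset of $(0,\infty)$. For these $k$ and $j\ge2$, replacing $\Lambda_k^{(1)}$ by $\beta_j\Lambda_k^{(1)}$ lowers $\psi$ by at least $c\Lambda_*/\tau$. Since $\psi$ is increasing and Lipschitz, the sibling's $\bar S$ exceeds every other by $(c-o(1))\Lambda_*/\tau$.

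Fix $l_0$ so that this gap is at least $c\Lambda_*/(2\tau)$ for $l\ge l_0$. Finally, for $l<l_1$,

$$|B|\,(\Lambda_*/\tau)^2\ge cL^{1.1}\min\big(4^l,\ l^{-4}L^{1.15}\big)\ge cL^{1.1}.$$

This completes the proof of Theorem 4.1 i). ∎

## E The lower bound

By symmetry, we may fix the true tree $T$. Let $l+1=\lfloor\xi L\rfloor$ and $M=|V_{l+2}|$. By (3) and $\alpha<F(\xi)$, there is $\delta>0$ with $\rho_l^2\le8(1-2\delta)\ln M$.

**Competing trees.** Let $v\in V_{l+2}$ have children $a\cup a'$ and $b\cup b'$, with $a,a',b,b'\in V_l$. Exchanging the subtrees $a'$ and $b$ gives a tree $T^v$ that differs from $T$ only in layer $l+1$. Its kernel is $s_vK$, where the operator $s_v$ exchanges the corresponding angles. Put $\Delta_v=K-s_vK$.

The kernel depends on the children of $v$ only through the sum of their values. The change in this sum is a mixed difference of $\kappa((z+z')/2)$. By Lemma A.3,

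$$\Delta_v=\big(1+O(2^{-l/4})\big)\,\frac{\gamma_l}2\,(\phi_a-\phi_{b'})(\phi_{a'}-\phi_b).$$

Using (S1), we deduce

$$\mathbb E\Delta_v^2\sim\gamma_l^2w_l^2,\qquad \Delta_v\prec2^{-L},\qquad \max|\hat\Delta_v|\prec2^{-L-l/4}.$$

Lemma B.1 ii) then gives $\|[\Delta_v]\|\prec2^{-l/4}$.

For $v\ne v'$, the operators $s_v,s_{v'}$ are commuting unitary involutions. Hence

$$\mathbb E[\Delta_v\Delta_{v'}]=\tfrac14\,\|(1-s_v)(1-s_{v'})K\|_2^2.$$

The exchange $s_v$ changes $K_v$ by $\prec2^{-l}$ and fixes the other values in layer $l+2$. So, by Lemma A.3, the right side is $\prec(\gamma_{l+2,j}4^{-l})^2\prec4^{-L-j}$, where $j=j(v,v')$. For each $v$, there are at most $2^j$ such nodes $v'$.

By Lemma B.1 i), $\operatorname{tr}([\Delta_v][\Delta_{v'}])$ differs from $n(n-1)\mathbb E[\Delta_v\Delta_{v'}]$ by $\prec n4^{-L}$. The matrix of these traces therefore has absolute row sums $\prec1$.

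**Likelihood ratios.** Condition on the inputs, and define

$$A_v=-G^{-1/2}[\Delta_v]G^{-1/2},\qquad \Sigma_{vv'}=\tfrac12\operatorname{tr}(A_vA_{v'}).$$

Conjugation by $G^{-1/2}$ multiplies operator and Frobenius norms by at most $\|G^{-1}\|$. By Lemma B.2 and the estimates above, with probability tending to one and for all $v$,

$$\|A_v\|\le e^{-cL},\qquad \Sigma_{vv}\le(1+o(1))\rho_l^2,\qquad \|\Sigma\|\le L^C. \tag{S11}$$

Assume (S11), and write $y=G^{1/2}g$ with $g$ standard Gaussian. The log-likelihood ratio of $T^v$ to $T$ is

$$\ell_v=\tfrac12g^\top\big(I-(I+A_v)^{-1}\big)g-\tfrac12\ln\det(I+A_v).$$

Evaluate the Gaussian integral and expand the logarithms to second order. The remainders are $O(Le^{-cL})$. So, uniformly for bounded $z,z'$,

$$\ln\mathbb E\,e^{z\ell_v+z'\ell_{v'}}=\frac{z^2-z}2\Sigma_{vv}+\frac{z'^2-z'}2\Sigma_{v'v'}+zz'\Sigma_{vv'}+o(1). \tag{S12}$$

**Second moment.** Set

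$$Y_v=\frac{e^{\ell_v/2}}{\mathbb E\,e^{\ell_v/2}}\;\mathbf 1\{|\ell_v|\le L^{2/3}\}.$$

Under the measure tilted by $e^{\ell_v/2}$, the moment generating function of $\ell_v$ is $\exp(z^2\Sigma_{vv}/2+o(1))$. Chernoff's bound with $z=\pm L^{-1/2}$ shows that $\mathbb EY_v=1-o(1)$.

By (S11) and (S12),

$$Y_v\le e^{L^{2/3}+\Sigma_{vv}/8}\le M^{1-\delta},\qquad \mathbb E[Y_vY_{v'}]\le e^{\Sigma_{vv'}/4+o(1)}.$$

Since $\|\Sigma\|_F^2\le M\|\Sigma\|^2$, at most $ML^C$ pairs have $|\Sigma_{vv'}|>1/L$. For these pairs, use $\mathbb E[Y_vY_{v'}]\le M^{1-\delta}$. Then

$$\mathbb E\Big(\sum_vY_v\Big)^2\le(1+o(1))M^2+L^CM^{2-\delta}.$$

By Chebyshev's inequality, $\sum_vY_v\ge M/2$ with probability tending to one. On this event, at least $M^\delta/2$ nodes have $\ell_v\ge-L^{2/3}$. As $M\ge e^{cL}$, it follows that $\sum_ve^{\ell_v}\to\infty$ in probability.

**Conclusion.** The trees $T^v$ are distinct, have the same prior probability as $T$, and agree with $T$ in all the revealed layers. So the posterior probability of $T$ is at most $(\sum_ve^{\ell_v})^{-1}$, which tends to zero in probability.

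For any estimator $\hat T$ and any $\eta>0$, split according to whether the posterior probability of $\hat T$ exceeds $\eta$. This gives

$$\mathbb P(\hat T=T)\le\mathbb P(\text{the posterior of }T\text{ exceeds }\eta)+\eta=\eta+o(1).$$

Given the other layers, recovering $V_{l+1}$ is the same as recovering $T$. This proves Theorem 4.1 ii). ∎
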